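\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}

\title{A short proof of the Kolmogorov--Feller weak law of large numbers for the Fr\'echet mean under geodesic symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lee and Jung's weak law of large numbers for sample Fr\'echet means of independent data that are geodesically symmetric about a common point and satisfy a Kolmogorov--Feller tail condition. The proof combines one distance comparison with Chebyshev's inequality for random signs. It works on every Hadamard manifold, and so on every symmetric space of non-compact type. An example in the hyperbolic plane shows that the tail condition is not necessary.
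\end{abstract}

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) real random variables. By the Kolmogorov--Feller theorem \citep[pp.~234--236]{feller},
\begin{equation}\label{eq:KF}
n\PP(|X_1|>n)\to0
\quad\Longleftrightarrow\quad
\frac1n\sum_{i=1}^nX_i-\EE[X_11_{|X_1|\le n}]\overset{\PP}{\to}0 .
\end{equation}
For a law symmetric about zero the centering term vanishes, so the sample mean can be consistent although no first moment exists.

For data in a metric space $(M,d)$, the role of the sample mean is played by the sample Fr\'echet mean
\[
\mu_n:=\operatorname*{argmin}_{m\in M}\sum_{i=1}^n d^2(X_i,m).
\]
In non-positive curvature, strong laws are known under a first moment \citep{sturm,schotz22}, and mean squared error bounds under a second moment \citep{lprs,bs,schotz26}. \citet[Theorem~1]{lj} dispensed with moments. They extended the forward implication in \eqref{eq:KF} to independent data on a non-compact symmetric space whose laws may differ but share a center of symmetry $\mu$. We know of no other proof of their theorem in the literature.

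Their argument transfers the tail conditions to $\mu$, truncates the sample, and bounds the variance of the Fr\'echet mean of the truncated sample. The variance bound rests on a sharp contraction inequality, obtained from first and second derivatives of the squared distance.

We prove the same theorem without these steps, using two observations. First, it is enough to know that $\mu_n$ fits the data at least as well as $\mu$ does, so the Fr\'echet function need not be differentiated. Second, once each observation is fixed up to reflection through $\mu$, the only randomness left is a finite set of signs. Second moments are then finite automatically, and the sample need not be truncated. The proof is in Appendix~\ref{app:proof}.

\section{The weak law of large numbers for Fr\'echet means}

Throughout, $(M,d)$ is a \emph{Hadamard manifold}, that is, a complete, simply connected Riemannian manifold of non-positive sectional curvature. All the non-compact symmetric spaces of \citet{lj} are of this kind, including Euclidean and hyperbolic spaces, positive-definite matrices with the affine-invariant metric, and their products. On $M$, the mean $\mu_n$ exists, is unique, and depends continuously on the data \citep[Proposition~4.3 and Theorem~6.3]{sturm}.

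For $\mu\in M$, the exponential map $\Exp_\mu:T_\mu M\to M$ is a diffeomorphism by the Cartan--Hadamard theorem. We write $\Log_\mu$ for its inverse, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $T_\mu M$. The only geometric estimate in our proof is the textbook fact that the logarithm does not increase distances \citep[Chapter~I, \S13]{helgason}:
\begin{equation}\label{eq:log}
\|\Log_\mu x-\Log_\mu y\|\le d(x,y)\quad\text{for all }x,y\in M,\quad\text{with equality if }y=\mu .
\end{equation}
This is the law of cosines in non-positive curvature. Its standard proof is recalled in Appendix~\ref{app:log}.

\begin{definition}
The law of an $M$-valued random variable $X$ is \emph{geodesically symmetric about $\mu$} if it is invariant under the reflection $x\mapsto\Exp_\mu(-\Log_\mu x)$. Equivalently, $\Log_\mu X\overset{d}{=}-\Log_\mu X$.
\end{definition}

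The standing assumption is that of \citet{lj}.
\begin{enumerate}
\item[(C)] The $M$-valued random variables $X_1,X_2,\ldots$ are independent, and their laws are geodesically symmetric about the same point $\mu\in M$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $M$ be a Hadamard manifold and assume Condition~(C). Then $\mu_n\overset{\PP}{\to}\mu$ as $n\to\infty$, provided that one of the following holds for some $\mu_0\in M$:
\begin{enumerate}
\item[(i)] $\sum_{i=1}^n\PP(d(X_i,\mu_0)>n)\to0$ and $n^{-2}\sum_{i=1}^n\EE[d^2(X_i,\mu_0)1_{d(X_i,\mu_0)\le n}]\to0$;
\item[(ii)] the $X_i$ have a common law and $n\PP(d(X_1,\mu_0)>n)\to0$.
\end{enumerate}
\end{theorem}

On non-compact symmetric spaces this is exactly Theorem~1 of \citet{lj}, where the variable inside the expectation in (i) is written $d^2\{\overline{X_{n,i}}(\mu_0),\mu_0\}$. We deduce it from a single inequality, which needs no tail or moment assumption. Here $a\wedge b=\min(a,b)$.

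\begin{lemma}\label{lem:key}
Let $M$ be a Hadamard manifold and assume Condition~(C). For all $n\ge1$ and $\epsilon>0$,
\[
\PP(d(\mu_n,\mu)>\epsilon)\le
\EE\Big[1\wedge\frac{4}{n^2\epsilon^2}\sum_{i=1}^n d^2(X_i,\mu)\Big].
\]
\end{lemma}

The tools behind Lemma~\ref{lem:key} are not new. Its first step, $d(\mu_n,\mu)\le2\|n^{-1}\sum_i\Log_\mu X_i\|$, is Lemma~1 of \citet{lj} weakened by a factor of $2$. The factor is irrelevant to Theorem~\ref{thm:main}, and accepting it reduces the step to one chain of inequalities. The closest earlier argument is that of \citet[Theorem~10 and Corollary~11]{lprs}. They combine \eqref{eq:log} with variance identities at the population and sample Fr\'echet means to treat i.i.d.\ data with finite variance. Comparing a criterion at its minimizer and at the true parameter is the ``basic inequality'' of M-estimation \citep{vdg}. Conditioning symmetric variables on everything but their signs is classical \citep{efron,lt}, as are non-asymptotic forms of the weak law \citep{vd}. The last estimate in the proof of Theorem~\ref{thm:main} is a discrete form of the one in \citet{feller}.

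What we contribute is a combination of these tools that makes Lemmas~1--4 of \citet{lj} unnecessary. No population Fr\'echet mean has to be identified, and the change from $\mu$ to $\mu_0$ costs one triangle inequality. One could also shorten their proof by applying a general variance bound \citep{bs,schotz26} to the truncated sample. That route keeps the truncation and the population mean, and it moves the remaining work into variance, quadruple and leave-one-out inequalities. None of these is used here.

\citet{lj} conjectured that the converse of case (ii) can fail in curved spaces. Example~\ref{ex:converse} confirms this, again by comparing the fit of $\mu_n$ with that of $\mu$.

\section{Examples}

The examples play no part in the proof of Theorem~\ref{thm:main}. The first two record consequences of that proof.

\begin{example}[A rate without a first moment]
Assume Condition~(C), and let the $X_i$ have a common law with $\PP(d(X_1,\mu)>t)=O(1/(t\log t))$ as $t\to\infty$. This covers Example~4 of \citet{lj}, where the first moment is infinite. Inequalities \eqref{eq:rate} and \eqref{eq:cesaro} below, with $\mu_0=\mu$, give $\PP(d(\mu_n,\mu)>\epsilon)=O(1/\log n)$ for each fixed $\epsilon>0$.
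\end{example}

\begin{example}[Dependent data]
The proof uses Condition~(C) only to know that reflecting any one observation leaves the joint law unchanged. For instance, let $Z_1,Z_2,\ldots$ be arbitrarily dependent random vectors in $T_\mu M$, and let $\eta_1,\eta_2,\ldots$ be i.i.d.\ uniform signs independent of them. If the variables $X_i=\Exp_\mu(\eta_iZ_i)$ satisfy (i) or (ii), then $\mu_n\overset{\PP}{\to}\mu$.
\end{example}

The last example shows that the reverse implication in \eqref{eq:KF} can fail in negative curvature.

\begin{example}[Failure of the converse]\label{ex:converse}
Let $M$ be the hyperbolic plane of curvature $-1$, and let $e_1,e_2$ be an orthonormal basis of $T_\mu M$. Put $X_i=\Exp_\mu(R_iU_i)$, where all the $R_i$ and $U_i$ are independent, $U_i$ is uniform on $\{\pm e_1,\pm e_2\}$, and $\PP(R_i>t)=1/t$ for $t\ge1$. The $X_i$ are i.i.d.\ and satisfy Condition~(C), and $n\PP(d(X_1,\mu_0)>n)\to1$ for every $\mu_0\in M$. Nevertheless $\mu_n\overset{\PP}{\to}\mu$, as shown in Appendix~\ref{app:ex}.
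\end{example}

\appendix

\section{Proofs of Lemma 1 and Theorem 1}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $Y_i=\Log_\mu X_i$ and $v=\Log_\mu\mu_n$. By \eqref{eq:log} and the minimality of $\mu_n$,
\[
\sum_{i=1}^n\|Y_i-v\|^2\le\sum_{i=1}^nd^2(X_i,\mu_n)\le\sum_{i=1}^nd^2(X_i,\mu)=\sum_{i=1}^n\|Y_i\|^2 .
\]
Expanding the left side gives $n\|v\|^2\le2\langle\sum_iY_i,v\rangle$, so $d(\mu_n,\mu)=\|v\|\le\frac2n\|\sum_iY_i\|$.

Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ uniform signs, independent of the data. By Condition~(C), $\sum_iY_i$ has the same law as $\sum_i\xi_iY_i$. Given the data, $\|\sum_i\xi_iY_i\|^2$ has mean $\sum_i\|Y_i\|^2$. Apply Chebyshev's inequality conditionally on the data, and recall that a conditional probability is at most $1$:
\[
\PP(d(\mu_n,\mu)>\epsilon)
\le\PP\Big(\Big\|\sum_{i=1}^n\xi_iY_i\Big\|>\frac{n\epsilon}{2}\Big)
\le\EE\Big[1\wedge\frac{4}{n^2\epsilon^2}\sum_{i=1}^n\|Y_i\|^2\Big].\qedhere
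\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<\epsilon\le1$ and $R_i=d(X_i,\mu_0)$, so that $d^2(X_i,\mu)\le2d^2(\mu_0,\mu)+2R_i^2$. Since $1\wedge(c\sum_ja_j)\le c\sum_j(1\wedge a_j)$ for $c\ge1$ and $a_j\ge0$, Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:rate}
\PP(d(\mu_n,\mu)>\epsilon)\le\frac{8}{\epsilon^2}\Big(\frac{d^2(\mu_0,\mu)}{n}+\Delta_n\Big),
\qquad
\Delta_n:=\frac1{n^2}\sum_{i=1}^n\EE[(R_i\wedge n)^2].
\end{equation}
The number $\Delta_n$ is exactly the sum of the two quantities in (i), which settles that case.

In case (ii), use $(R_1\wedge n)^2\le(\lceil R_1\rceil\wedge n)^2=\sum_{j=0}^{n-1}(2j+1)1_{R_1>j}$ to get
\begin{equation}\label{eq:cesaro}
\Delta_n\le\frac1n\sum_{j=0}^{n-1}(2j+1)\PP(R_1>j).
\end{equation}
The summands tend to $0$ as $j\to\infty$, hence so does their average.
\end{proof}

\section{The standard proof of inequality (2)}\label{app:log}

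Let $u,w\in T_\mu M$ with $w\ne0$. Along the geodesic $t\mapsto\Exp_\mu(tu)$, the field $J(t)=(d\Exp_\mu)_{tu}(tw)$ is the Jacobi field with $J(0)=0$ and $J'(0)=w$. It does not vanish for $t>0$, because $\Exp_\mu$ is a diffeomorphism. The Cauchy--Schwarz inequality, the Jacobi equation and non-positive curvature give $|J|''\ge\langle J'',J\rangle/|J|\ge0$ for $t>0$. Thus $|J(t)|/t$ is non-decreasing, and $|(d\Exp_\mu)_uw|=|J(1)|\ge\|w\|$.

It follows that $\Log_\mu$ does not increase the length of any curve, which is the inequality in \eqref{eq:log}. Equality holds for $y=\mu$ because the curve $t\mapsto\Exp_\mu(t\Log_\mu x)$, $0\le t\le1$, joins $\mu$ to $x$ and has length $\|\Log_\mu x\|$.

\section{Technical details for Example 3}\label{app:ex}

We replace \eqref{eq:log} by the usual lower bound for a distance in terms of a Busemann function; see \citet[Chapter~II.8]{bh} for these functions. Write $\mu_n=\Exp_\mu(\rho w)$ with $\rho=d(\mu_n,\mu)$ and $\|w\|=1$, and let $u$ range over $\{\pm e_1,\pm e_2\}$.

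By the triangle inequality, $d(\Exp_\mu(tu),\mu_n)-t$ is non-increasing in $t\ge0$ and lies in $[-\rho,\rho]$. The hyperbolic law of cosines,
\[
\cosh d(\Exp_\mu(tu),\mu_n)=\cosh t\cosh\rho-\langle u,w\rangle\sinh t\sinh\rho,
\]
shows that its limit as $t\to\infty$ is $b_u:=\log(\cosh\rho-\langle u,w\rangle\sinh\rho)$. Hence $|b_u|\le\rho$ and
\[
d^2(X_i,\mu_n)-R_i^2\ge2R_i\{d(X_i,\mu_n)-R_i\}\ge2R_ib_{U_i}.
\]
For $n\ge2$, set $a_n=n\log n$ and $W_{n,u}=4a_n^{-1}\sum_{i=1}^nR_i1_{U_i=u}$. Summing the last display over $i$ and using the minimality of $\mu_n$, we get $\sum_uW_{n,u}b_u\le0$. On the other hand, since $\langle e_1,w\rangle^2+\langle e_2,w\rangle^2=1$,
\[
\sum_ub_u=\sum_{j=1}^2\log\big\{1+(1-\langle e_j,w\rangle^2)\sinh^2\rho\big\}
\ge\log(1+\sinh^2\rho)=2\log\cosh\rho .
\]
Therefore $2\log\cosh\rho\le\sum_u(1-W_{n,u})b_u\le\rho\sum_u|W_{n,u}-1|$. The function $\log\cosh$ is convex and vanishes at $0$, so for every $\epsilon>0$,
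\[
\PP(\rho>\epsilon)\le\PP\Big(\sum_u|W_{n,u}-1|\ge\frac{2\log\cosh\epsilon}{\epsilon}\Big).
\]

It remains to show that $W_{n,u}\overset{\PP}{\to}1$ for each $u$. Deleting the terms with $R_i>a_n$ changes $W_{n,u}$ with probability at most $n/a_n=1/\log n$. We have $\EE[R_11_{R_1\le a_n}]=\log a_n$ and $\EE[R_1^21_{R_1\le a_n}]\le a_n$. So the remaining sum has mean $\log a_n/\log n\to1$ and variance at most $4/\log n\to0$. Chebyshev's inequality completes the argument.

\end{document}
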